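# A Sharp Threshold on the Number of Issues Needed to Estimate the Impact of Bots in Fringe Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ravazzi, Malandrino and Dabbene showed that the influence of $k$ bots among $n$ agents can be estimated from sampled average opinions on $O(k\log(n/k))$ issues, when the initial opinions are known random signs. We determine the optimal number of issues, leading constant included, in the worst case over networks and bounded expression noise. Let $\sigma^2=(\tau+1/\rho)/T$, where $\tau$ bounds the mean time a random walk takes to reach a bot, $\rho$ is the sampling rate and $T$ is the horizon. For Euclidean accuracy $\varepsilon$, the threshold is asymptotic to
$$\max\left\{\frac{2k\log(n/k)}{\log k},\; k+\frac{k\log(n/k)}{\log(\varepsilon/\sigma)}\right\},$$
provided that $k,\ n/k,\ \varepsilon/\sigma\to\infty$, $\sqrt k/n\le\varepsilon=o(k^{-1/2})$ and $\log\log n=o(k)$. A combinatorial decoder attains it. We also analyze a convex decoder that works with $O(k\log(en/k))$ issues, whereas the earlier efficient guarantee required a number quadratic in $k$.

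**Index Terms**—Identification, opinion dynamics, sparse recovery, minimax bounds.

## I. INTRODUCTION

Harmful content is often amplified by automated accounts on lightly moderated platforms before it reaches a large audience. A moderator who wants to intervene early must learn which accounts steer the discussion, and how strongly, after following only a few topics. This letter asks how few are enough.

### A. Monitoring Fringe Networks

On a fringe platform the social graph is hidden. The observer of [1] therefore uses only the initial opinions on $m$ issues and occasional readings of the average opinion. Each issue yields one noisy linear measurement of a sparse vector, whose entries are the influences of the bots.

Two features separate this problem from Gaussian regression. The measurement matrix consists of signs, which limits what one issue can reveal however long it is watched. Moreover, the noise is produced by the unknown network, so a trajectory may be more informative than its time average.

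### B. Literature Review and Main Contribution

The model is a noisy DeGroot dynamics with stubborn agents [2], [3]. For it, [1, Th. 2] gives an error of order $(\rho T(1-\lambda))^{-1/2}$ from $O(k\log(n/k))$ issues, where $\lambda$ is the spectral radius of the interactions among regular agents. The guarantee for the greedy decoder [1, Th. 3] needs about $k^2\log n$ issues. No lower bound is given there.

Related static problems fall into two groups. In sparse regression, least squares on the simplex is known to adapt to sparsity [4]. For Gaussian designs, the trade-off between sample size and signal-to-noise ratio is studied in [5], [6], and sharply for binary signals in [7].

For discrete designs, $2k\log(n/k)/\log k$ is the threshold of quantitative group testing, where the signal is binary; see [8, Sec. 5.10], and [9] for noisy versions. Bshouty and Mazzawi [10] obtain the same order for real weights without noise. Closest to our upper bound, Ferber, Sah, Sawhney and Zhu [11] find the threshold for linear independence of all sets of columns of a given size in a random sign matrix. Linear independence alone gives no stability under noise.

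Our main contribution is the sharp threshold for unknown real influences observed through the dynamics (Theorems 3 and 4, Corollary 1). The lower bounds hold for all estimators that use the sampled trajectories. We also replace the product $1/(\rho(1-\lambda))$ by the sum $\tau+1/\rho$, and show that this dependence is optimal in the range of Corollary 1.

The upper bound uses the least common denominator method of Rudelson and Vershynin [12], [13]. The noise estimate adapts an argument of Rio [14]. The lower bounds combine two network constructions with classical counting and change of measure.

## II. MODELING OPINION FORMATION

### A. Dynamics on a Single Issue

The $n$ agents are divided into regular agents $\mathcal R$ and bots $\mathcal S$, with $|\mathcal S|\le k$ and $2\le k\le n$. As in [1], latent opinions $x(t)$ and expressed opinions $y(t)$ satisfy
$$x(t+1)=(Q-\operatorname{diag}Q)\,y(t)+(\operatorname{diag}Q)\,x(t),\qquad Q=\begin{pmatrix}Q^{11}&Q^{12}\\0&I\end{pmatrix},\tag{1}$$
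where $Q$ is row-stochastic. The average opinion is $M_t=\mathbf 1^\top y(t)/n$.

**Assumption 1 (Topology):** Every regular agent has a directed path to a bot.

**Assumption 2 (Expression Law):** For a fixed $B\ge1$, we have $\|y(t)\|_\infty\le B$ and $\mathbb E[y(t)\mid x(0),y(0),\dots,y(t-1)]=x(t)$.

The noise may be correlated across agents.

**Example 1:** Under the *binary law* of [1, Example 1], the $y_v(t)$ are conditionally independent signs with means $x_v(t)$.

Throughout, $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ depend only on $B$ and may change between occurrences.

### B. Measuring the Impact of Bots

Start a random walk with transition matrix $Q$ at a uniformly chosen agent. The *influence centrality* $\gamma$ is the law of the bot that absorbs it, that is, $\gamma^\top=\lim_t\mathbf 1^\top Q^t/n$. Thus $\gamma$ belongs to the probability simplex $\Delta$, is supported on $\mathcal S$, and has $\gamma_s\ge1/n$ for $s\in\mathcal S$.

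The walk is still unabsorbed at time $t$ with probability $r(t)=\mathbf 1^\top(Q^{11})^t\mathbf 1/n$. For $\tau\ge2$, let $\mathcal M(n,k,\tau)$ be the class of networks and expression laws satisfying Assumptions 1 and 2 and $\sum_{t\ge0}r(t)\le\tau$.

**Remark 1:** If $Q^{11}$ is symmetric, then $r(t)\le\lambda^t$ and we may take $\tau=\max\{2,1/(1-\lambda)\}$. In general $\lambda$ does not control absorption. A directed path has $\lambda=0$ and mean absorption time $(n-1)/2$.

## III. ESTIMATING THE IMPACT OF BOTS

**Assumption 3 (Initial Opinions):** The $m$ issues evolve independently on the same network. On each issue, $a=x(0)=y(0)$ consists of independent uniform signs. The observer knows the $m\times n$ matrix $A$ with these rows.

**Assumption 4 (Sampling):** For each issue and each $t\in\{0,\dots,T\}$, the observer sees $M_t$ with probability $\rho$, independently of everything else. Moreover, $\rho T\ge1$.

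We write
$$d=k\log\frac{en}{k},\qquad \sigma^2=\frac{\tau+1/\rho}{T}.\tag{2}$$

**Definition 1 (Estimated Average Opinion):** Let $L$ be the size of the window $\{\lceil T/2\rceil,\dots,T\}$. On issue $\ell$, take the mean of the readings in this window, or $0$ if there are none. Divide it by $1-(1-\rho)^L$ to obtain $\hat b_\ell$.

We consider the sparse decoder of [1] and its convex relaxation:
$$\hat\gamma_{\rm sp}\in\operatorname*{argmin}_{z\in\Delta,\ \|z\|_0\le k}\|Az-\hat b\|,\qquad \hat\gamma_{\rm cvx}\in\operatorname*{argmin}_{z\in\Delta}\|Az-\hat b\|.\tag{3}$$
The second is a convex quadratic program and uses neither $k$ nor $\tau$.

## IV. THEORETICAL ANALYSIS OF PERFORMANCE

All statements concern $\mathcal M(n,k,\tau)$ under Assumptions 3 and 4. The proofs are in the Appendix.

**Theorem 1:** We have $\hat b=A\gamma+\beta+\xi$, where $\beta$ is a function of $A$ with
$$\|\beta\|_\infty\le2r(\lceil T/2\rceil)\le\min\{4\tau/T,\,3\sigma\}.$$
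Given $A$, the $\xi_\ell$ are independent and centered, and $\mathbb E\exp(\xi_\ell^2/(C\sigma^2))\le2$.

A standard restricted isometry argument turns this into a first guarantee.

**Theorem 2:** Let $m\ge Cd$ and $u>0$. With probability at least $1-2e^{-cm}-e^{-u}$, both decoders in (3) satisfy
$$\|\hat\gamma-\gamma\|\le C\sigma\sqrt{\frac{d+u}{m}}+40\,r(\lceil T/2\rceil).$$

The main upper bound applies with fewer issues. For $K>1$, put
$$m_0(K)=\max\left\{\frac{2d}{\log k},\;k+\frac{d}{\log K}\right\}.\tag{4}$$

**Theorem 3:** For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $k,\ \varepsilon/\sigma\ge C_\eta$ and $m\ge(1+\eta)\,m_0(\varepsilon/\sigma)$, then $\|\hat\gamma_{\rm sp}-\gamma\|\le\varepsilon$ with probability at least $1-Ce^{-cm}$.

In the converse, an estimator is any function of $A$, the sampling times and the readings. It may depend on $n,k,\tau,\rho,T$ and $\varepsilon$.

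**Theorem 4:** For every $\eta\in(0,1)$ there is $C_\eta$ with the following property. Let $k,\ n/k\ge C_\eta$ and $\sqrt k/n\le\varepsilon\le1/(C_\eta\sqrt k)$. Suppose that one of these conditions holds:

- (a) $m\le(1-\eta)\max\{k,\,2d/\log k\}$;
- (b) $\varepsilon/\sigma\ge C_\eta$, $\ m\le(1-\eta)\big(k+d/\log(\varepsilon/\sigma)\big)$ and $m\le e^{k/C_\eta}$;
- (c) $m\le d\sigma^2/(C_\eta\varepsilon^2)$ and $m\le e^{k/C_\eta}$.

Then for every estimator there is a model in $\mathcal M(n,k,\tau)$ on which its error exceeds $\varepsilon$ with probability at least $1-\eta$. The model can be chosen with the binary law in case (a), and also in cases (b) and (c) if $m\rho T\le n$.

Let $m^*$ be the least number of issues for which some estimator has error at most $\varepsilon$, with probability at least $3/4$, on every model in the class.

**Corollary 1:** (i) If $k,\ n/k,\ \varepsilon/\sigma\to\infty$, $\sqrt k/n\le\varepsilon=o(k^{-1/2})$ and $\log\log n=o(k)$, then
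$$m^*=(1+o(1))\,m_0(\varepsilon/\sigma).$$

(ii) If $k,\ n/k\ge C$, $\max\{\sqrt k/n,\,C\tau/T\}\le\varepsilon\le c/\sqrt k$ and $d(1+\sigma^2/\varepsilon^2)\le e^{ck}$, then $m^*$ is within constant factors of
$$k+\frac{d}{\log\big(1+\min\{k,\varepsilon^2/\sigma^2\}\big)}.$$

**Remark 2 (Detection):** If Theorem 3 applies with $\varepsilon=1/(3n)$, then on its event the entries of $\hat\gamma_{\rm sp}$ above $1/(2n)$ identify exactly the bots.

## V. ASSESSMENT OF PERFORMANCE

### A. A Worked Example

Take $n=k^3$, $\varepsilon=1/k$ and $T\sim(\tau+1/\rho)k^{2+2\kappa}$ with $\kappa>0$ fixed. Corollary 1 gives $m^*/k\to\max\{4,\,1+2/\kappa\}$. About $9k$ issues are needed at $\kappa=1/4$, $5k$ at $\kappa=1/2$, and $4k$ at $\kappa=2/3$. Beyond that point, a longer horizon saves no issues to first order. The guarantee of [1, Th. 2] asks for order $k\log k$ issues at every horizon.

### B. Comparison With the Earlier Guarantees

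For symmetric $Q^{11}$, Remark 1 gives $\sigma^2\le3/(\rho T(1-\lambda))$. Theorem 2 with $u=m$ therefore recovers the error bound of [1, Th. 2], now with a convex decoder. With $u=d$, its stochastic term gains a further factor $\sqrt{d/m}$.

The bound displayed in [1, Th. 3] has an additional prefactor $k/n$, which cannot hold with an absolute constant. To see this, take $n=k^3$, $\tau=2$, $\rho=1$, $T$ fixed and $m$ of order $k^2\log n$. Theorem 4(c) then forces an error of order at least $k^{-1/2}$ under the binary law, and the networks in its proof have $\lambda=0$.

## VI. CONCLUSION

In the range of Corollary 1(i), two obstructions determine the number of issues. One comes from the discreteness of the initial opinions and persists at every horizon. The other comes from noise and involves the dynamics only through $(\tau+1/\rho)/T$. We do not know whether a polynomial-time decoder attains the threshold, or whether parts (b) and (c) of Theorem 4 hold for the binary law when $m\rho T>n$.

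## APPENDIX

We use four standard facts.

- **(F1)** If $m\ge Cq\log(en/q)$, then with probability at least $1-2e^{-cm}$ all $q$-sparse unit vectors $z$ satisfy $1/2\le\|Az\|/\sqrt m\le3/2$ [15].
- **(F2)** With probability at least $1-2e^{-m}$, all $2k$-sparse unit vectors $z$ satisfy $\|Az\|\le C\sqrt{m+d}$. This is [16, Th. 4.4.5] with a union bound over supports.
- **(F3)** If $m\ge(1+\alpha)q$, an $m\times q$ random sign matrix has least singular value at least $c_\alpha\sqrt m$ with probability at least $1-2e^{-c_\alpha m}$ [13, Th. 1.1].
- **(F4)** A ball of radius $z\sqrt k$ in dimension $j\le2k$ has volume at most $C^kz^j$. For $z\ge1$, a ball of radius $z\sqrt m$ in $\mathbb R^m$ contains at most $(Cz)^m$ integer points.

### Proof of Theorem 1

Consider one issue, condition on $a$, and put $b=\gamma^\top a$. Let $\mathcal F_t$ be the history up to $y(t)$. By (1), $\|x(t)\|_\infty\le B$ and $\gamma^\top x(t)=b$ for all $t$.

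The vector $\nu_t^\top=\mathbf 1^\top Q^t/n$ has mass $r(t)$ on $\mathcal R$ and is at most $\gamma$ on $\mathcal S$. Hence $\|\nu_t-\gamma\|_1=2r(t)$. Assumption 2 gives $\mathbb EM_t=\nu_t^\top a$ and $\mathbb E[M_{t+i}\mid\mathcal F_t]=\nu_{i-1}^\top x(t+1)$ for $i\ge1$. Thus $|\mathbb EM_t-b|\le2r(t)$, and $X_t=M_t-\mathbb EM_t$ satisfies
$$|X_t|\le2B,\qquad\sum_{i\ge1}\big|\mathbb E[X_{t+i}\mid\mathcal F_t]\big|\le4B\tau.\tag{5}$$

Let $\bar M$ be the mean of $M_t$ over the window, and set $\beta_\ell=\mathbb E\bar M-b$. Since $r$ is nonincreasing, $r(\lceil T/2\rceil)\le\min\{1,2\tau/T\}$. This proves the bounds on $\beta$.

*Fluctuations.* Relabel the window as $1,\dots,L$. Put $Z_j=X_1+\dots+X_j$ and $\psi(z)=\cosh(\zeta z)$ with $|\zeta|\le1$. Taylor's formula gives
$$\psi(Z_i)-\psi(Z_{i-1})\le\psi'(Z_{i-1})X_i+C\zeta^2\psi(Z_{i-1}).$$
Also $\psi'(Z_{i-1})=\sum_{l<i}D_l$, where $D_l=\psi'(Z_l)-\psi'(Z_{l-1})$ is $\mathcal F_l$-measurable and $|D_l|\le C\zeta^2\psi(Z_{l-1})$. Sum over $i\le j$, exchange the two sums, and apply (5) at time $l$. This yields
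$$\mathbb E\psi(Z_j)\le1+C\tau\zeta^2\sum_{l=0}^{j-1}\mathbb E\psi(Z_l).$$
By induction, $\mathbb E\cosh(\zeta Z_L)\le e^{C\tau\zeta^2L}$. For $|\zeta|>1$ the same bound follows from $|Z_L|\le2BL$. Since $L\ge T/2$, the variable $\bar M-\mathbb E\bar M$ has sub-Gaussian norm at most $C\sqrt{\tau/T}$.

*Sampling.* Let $N$ be the number of readings in the window and $\hat M$ their mean, with $\hat M=0$ if $N=0$. Given the trajectory and $N\ge1$, the readings are a uniform sample without replacement. So $\hat b_\ell$ has mean $\bar M$ given the trajectory. Hoeffding's inequality for such samples [17] and a Chernoff bound for $\{N<\rho L/2\}$ give
$$\mathbb P(|\hat M-\bar M|>z)\le2e^{-c\rho Tz^2}+e^{-c\rho T}\mathbf 1_{\{z\le2B\}}\le3e^{-c'\rho Tz^2}.$$
Finally, $|\hat b_\ell-\hat M|\le Ce^{-\rho T/2}\le C/\sqrt{\rho T}$. The triangle inequality for sub-Gaussian norms completes the proof. ∎

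Markov's inequality applied to $\exp(\|\xi\|^2/(C\sigma^2))$ now gives
$$\mathbb P\big(\|\hat b-A\gamma\|\le C_1\sigma\sqrt m\big)\ge1-e^{-m}\tag{6}$$
for a constant $C_1$.

### Proof of Theorem 2

Let $h=\hat\gamma-\gamma$. Its entries sum to zero and are nonnegative outside $\mathcal S$, so $\|h\|_1\le2\sqrt k\|h\|$. Split $h$ into blocks $h_0,h_1,\dots$ of size $q=\min\{100k,n\}$, in decreasing order of magnitude. Then $\sum_{j\ge1}\|h_j\|\le\|h\|/5$. On the event in (F1), it follows that $\|Ah\|\ge\sqrt m\|h\|/10$.

Condition on such an $A$. Theorem 1 and a union bound over $1/2$-nets, of size $5^q$ for each support, show that with probability at least $1-e^{-u}$,
$$\xi^\top Az\le C\sigma\sqrt{m(d+u)}\,\|z\|\quad\text{for all $q$-sparse }z.$$
Summing over the blocks gives $\xi^\top Ah\le C\sigma\sqrt{d+u}\,\|Ah\|$. Optimality in (3) gives $\|Ah\|^2\le2(\beta+\xi)^\top Ah$. Hence $\|Ah\|\le2\|\beta\|+C\sigma\sqrt{d+u}$, and the claim follows. ∎

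### Proof of Theorem 3

**Lemma 1:** Fix a $k$-sparse $\gamma$ and $\eta\in(0,1)$. Let $k,K$ be sufficiently large in terms of $\eta$, and let $m\ge(1+\eta)m_0(K)$. With probability at least $1-Ce^{-cm}$,
$$\|A(z-\gamma)\|\ge\frac{\sqrt m}{2K}\|z-\gamma\|\quad\text{for all $k$-sparse }z.$$

*Proof:* If $K>k^{2/\eta}$, replace $K$ by $k^{2/\eta}$. This strengthens the conclusion and increases $m_0$ by a factor at most $1+\eta/4$. We may therefore assume $K\le k^{2/\eta}$ and $m\ge(1+\eta/2)m_0(K)$. For large $k$,
$$d\le\frac{m\log k}{2+\eta},\qquad m-k-1\ge\frac d{\log K}+\frac{\eta m}4.\tag{7}$$
It suffices to treat unit vectors $h$ in the spaces $E_J=\operatorname{span}\{\gamma,\ e_j:j\in J\}$ with $|J|=k$. There are at most $e^d$ such spaces. Each has dimension at most $k+1$ and is supported on at most $2k$ coordinates.

*Step 1: concentrated vectors.* Let $\Lambda=1+d/m$, so that $\Lambda\le1+\log\min\{k,K\}$. For a small constant $c_1$, put $\delta=c_1/\sqrt\Lambda\le1/8$ and $s=\lfloor c_1k/\Lambda^2\rfloor$. Then $s\log(en/s)\le2d\sqrt{s/k}\le2\sqrt{c_1}\,m$. By (F1) and (F2), outside an event of probability $Ce^{-cm}$,
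$$\|Az\|\ge\frac{\sqrt m}2\|z\|\ \text{ if }\|z\|_0\le s,\qquad\|Az\|\le\frac{\sqrt m}{8\delta}\|z\|\ \text{ if }\|z\|_0\le2k.\tag{8}$$
Call $h$ *spread* if deleting its $s$ entries of largest magnitude leaves norm greater than $\delta$. If $h$ is not spread, (8) gives $\|Ah\|\ge\sqrt m/4$.

*Step 2: small-ball estimate.* Let $h$ be spread and put $\theta_0=\sqrt s/2$. The entries left after the deletion have magnitude at most $s^{-1/2}$. Hence $\operatorname{dist}(\theta h,\mathbb Z^n)\ge\theta\delta$ for $0\le\theta\le\theta_0$. Define
$$D(h)=\inf\{\theta\ge\theta_0:\operatorname{dist}(\theta h,\mathbb Z^n)\le\log k\}.$$
Esseen's inequality (see [12]) states that $\mathbb P(|X|\le z)\le Cz\int_0^{1/z}|\mathbb Ee^{i\pi\theta X}|\,d\theta$. For $X=a^\top h$, the integrand is
$$\prod_j|\cos(\pi\theta h_j)|\le\exp\big(-2\operatorname{dist}(\theta h,\mathbb Z^n)^2\big).$$
Consequently, for every $z\ge\max\{1/D(h),1/K\}$,
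$$\mathbb P(|a^\top h|\le z)\le Cz/\delta+Ce^{-2\log^2k}\le Cz/\delta,$$
where the last step uses $K\le k^{2/\eta}$. For these $z$,
$$\mathbb Ee^{-(a^\top h)^2/z^2}=\int_0^\infty2ue^{-u^2}\,\mathbb P(|a^\top h|\le uz)\,du\le Cz/\delta.$$
Independence of the rows and Markov's inequality give
$$\mathbb P(\|Ah\|\le z\sqrt m)\le(Cz/\delta)^m.\tag{9}$$

*Step 3: spread vectors with $D(h)\ge K$.* In each $E_J$, this set contains a $(\delta/K)$-net of size at most $(3K/\delta)^{k+1}$. By (7) and (9), the probability that some net point has $\|Ah\|\le\sqrt m/K$ is at most
$$e^d(3K/\delta)^{k+1}\big(C/(K\delta)\big)^m\le\big(C\delta^{-2}K^{-\eta/4}\big)^m\le e^{-m},$$
because $\delta^{-2}\le C\log K$. Otherwise (8) gives $\|Ah\|\ge\sqrt m/(2K)$ on the whole set.

*Step 4: spread vectors with $D(h)<K$.* Group them by $D\le D(h)<2D$, where $D=2^i\theta_0<K$ and $i\ge0$. There are at most $1+\log_2K\le m$ groups.

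Fix a group and a set $J$. Assign to $h$ an integer point $p$ nearest to $D(h)h$. Since $\theta_0>\log k$, we have $p\ne0$, and $\big\|h-p/\|p\|\big\|\le2\log k/D$. Choosing one $h$ for each $p$ that occurs gives a net of mesh $4\log k/D$.

To count these points, work in the at most $2k$ coordinates that support $E_J$. The unit cubes centered at the points $p$ lie within distance $2\sqrt k$ of the ball of radius $2D$ in $E_J$. That ball is covered by $(1+4D/\sqrt k)^{k+1}$ balls of radius $\sqrt k$. Comparing volumes through (F4), the number of points is at most
$$C^k(1+4D/\sqrt k)^{k+1}\le\big(C(1+D/\sqrt k)\big)^m.$$

Apply (9) with $z=\log k/(\delta D)$. By (7) and $D\ge c\sqrt k/\log k$, the probability that some net point, for some $J$, has $\|Ah\|\le z\sqrt m$ is at most
$$e^d\left[\frac{C\log k}{\delta^2}\Big(\frac1D+\frac1{\sqrt k}\Big)\right]^m\le\Big[Ck^{\frac1{2+\eta}-\frac12}\log^3k\Big]^m\le e^{-2m}.$$
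Otherwise (8) gives $\|Ah\|\ge z\sqrt m/2\ge\sqrt m/(2K)$ throughout the group. A union bound over the groups proves the lemma. ∎

By (6) and optimality, $\|A(\hat\gamma_{\rm sp}-\gamma)\|\le2C_1\sigma\sqrt m$ with probability at least $1-e^{-m}$. Put $K=\varepsilon/(4C_1\sigma)$. For large $\varepsilon/\sigma$ we have $m\ge(1+\eta/2)m_0(K)$. Lemma 1, applied with $\eta/2$, proves Theorem 3. ∎

### Proof of Theorem 4

Call an error of at most $\varepsilon$ a *success*. It suffices to bound the success probability by $\eta$ under a prior on models. Put $\alpha=\eta/8$. We choose a large $H=H(\eta)$ first and $C_\eta$ afterwards. Constants $c',C'$ may depend on $\eta$ and $H$, but not on $C_\eta$.

*Step 1: the prior.* Fix $\lceil\alpha k\rceil$ *known* bots and let $q=k-\lceil\alpha k\rceil$. Fix $q$ disjoint blocks of $g=\lfloor n/(4k)\rfloor$ other agents. Put $w=H\varepsilon/\sqrt k$, so that $1/n\le w\le1/(128k)$.

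Independently for each block $j$, choose a *hidden* bot $s_j$ uniformly in the block and an independent influence $w_j$ uniformly in $[w,2w]$. The known bots share the remaining influence equally. On an issue, let $b_0$ be the mean opinion of the known bots and let $U=\sum_ja_{s_j}$.

Decode an estimate by taking its largest entry in each block. Each wrong block contributes at least $w^2/2$ to the squared error. Success therefore leaves at most $2k/H^2\le\alpha q$ wrong blocks. The positions that differ from a given choice in at most $\alpha q$ blocks have prior mass at most
$$2^kg^{-(1-\alpha)q}\le e^{-(1-3\alpha)d}.\tag{10}$$

We also need a counting bound. Suppose the data are generated from $A$, a discrete message $V$, and auxiliary randomness independent of $(A,\gamma)$. Let $F$ be a data-dependent set of parameters whose prior mass is always at most $\pi$. A union bound over the values of the message gives, for every finite set $\mathcal V$,
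$$\mathbb P(V\in\mathcal V,\ \gamma\in F)\le|\mathcal V|\,\pi.\tag{11}$$

*Step 2: Network I, with the binary law.* Outside the blocks, fix regular agents $v_0$ (the hub) and $v_1$, and a crowd of $\lfloor n/4\rfloor$ further regular agents. The crowd listens uniformly to the known bots. Every other regular agent except the hub listens only to the hub. Let $f\ge n/2$ count these followers together with the hub.

Put $p=2/\tau$. The hub gives weight $1-p$ to $v_1$ and weight $p\omega_s$ to bot $s$. Here $\omega_{s_j}=(nw_j-1)/f\in[0,4w]$, and the known bots share the rest of the probability vector $\omega$ equally. Bot $s_j$ then has influence $(1+f\omega_{s_j})/n=w_j$. The expected absorption time is $1$ from the crowd, $2/p-1$ from the hub and $2/p$ from a follower. So the model lies in $\mathcal M(n,k,\tau)$.

Write $Y_t=y_{v_0}(t)$ and $Y_{-1}=a_{v_1}$. For $t\ge1$,
$$nM_t=(f-1)Y_{t-1}+Y_t+\lceil\alpha k\rceil b_0+(U+W_t),\tag{12}$$
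where, given $a$, the $W_t$ are independent sums of $\lfloor n/4\rfloor$ independent signs of mean $b_0$. With probability $1-p$, $Y_t$ repeats $Y_{t-2}$. Otherwise it is a fresh sign of mean $\mu=\omega^\top a$. Thus the readings can be generated from $a$, $U$ and $\mu$.

*Step 3: case (a).* Use Network I, and suppose first that $m\le(1-\eta)k$. Fix $A$, the positions and the auxiliary randomness. The $m$ values of $\mu$ are affine in $(w_j)$. So the estimate depends on $(w_j)$ only through its projection on a subspace of dimension at most $m$.

The set of successful weights projects into a ball of radius $w\sqrt k$ in that subspace. Its orthogonal sections lie in balls of radius $\varepsilon=w\sqrt k/H$. By (F4), its prior mass is at most $C^kH^{-(q-m)}\le(CH^{-\eta/2})^k\le\eta$.

Suppose next that $m\le(1-\eta)2d/\log k$, and modify the prior by fixing all $w_j=w$. Then $\mu$ is determined by $b_0$ and $U$, so we may take $V=(U_\ell)_{\ell\le m}$ as the message. By Markov's inequality, $\|V\|^2\le2mk/\eta$ with probability at least $1-\eta/2$. By (F4), (10) and (11), the success probability is at most
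$$\eta/2+(Ck/\eta)^{m/2}e^{-(1-3\alpha)d}\le\eta.$$

*Step 4: Network II, with correlated noise.* Put $p=1/\tau$ and $\omega_s=(n\gamma_s-1)/(n-k)$ for $s\in\mathcal S$. Each regular agent gives weight $p\omega_s$ to bot $s$ and spreads weight $1-p$ equally over the other regular agents. The influence vector is $\gamma$, and $r(t)\le(1-p)^t$. With $b=\gamma^\top a$, the mean latent opinion satisfies
$$\bar x(t)=(1-p)M_{t-1}+pb.\tag{13}$$

The expression law is as follows. If $|\bar x(t)|\le1/8$ and all regular agents have $|x_v(t)|\le1/2$, draw $Z\in\{\pm1/8\}$ with mean $\bar x(t)$ and set
$$y_v(t)=x_v(t)+\frac n{n-k}\big(Z-\bar x(t)\big),\qquad v\in\mathcal R.$$
In all other cases, and always for bots, set $y_v(t)=x_v(t)$. This law depends only on $x(t)$ and satisfies Assumption 2 with $B=1$. Whenever $Z$ is drawn, $M_t=Z$.

Let $\mathcal G$ be the event that $|b_0|\le1/32$ and $|M_0|\le1/8$ on every issue. It depends only on $A$. In cases (b) and (c), $\mathbb P(\mathcal G^c)\le4me^{-c\alpha k}\le\eta/8$.

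On $\mathcal G$ we have $|b|\le1/32+4kw\le1/16$. If $|M_{t-1}|\le1/8$, then (13) gives $|\bar x(t)|\le1/8$. Moreover, each regular $x_v(t)$ is a convex combination of $\omega^\top a$ and the mean expressed opinion of the other regular agents. Both have magnitude at most $(n/8+k+1)/(n-k-1)\le1/2$. By induction, $Z$ is drawn at every $t\ge1$.

Hence, on $\mathcal G$, $8M_t$ is a fresh sign of mean $\mu=8b$ with probability $p$. Otherwise it repeats $8M_{t-1}$, or, when $t=1$, it is a sign of mean $8M_0$.

*Step 5: a comparison experiment.* For cases (b) and (c), use Network I if $m\rho T\le n$, and Network II otherwise. In both networks, each reading involves at most two fresh signs. Which signs are involved depends only on the refresh and sampling times. Their expected number on one issue is at most $2T\min\{1/\tau,\rho\}\le4/\sigma^2$.

In both networks we can also write
$$\mu=\kappa b_0+\sum_jz_j(a_{s_j}-b_0),$$
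with $\kappa\in\{1,8\}$ and independent $z_j\in[0,16w]$. Put $\bar\mu=\mathbb E[\mu\mid b_0]$. Then $\mathbb E(\mu-\bar\mu)^2\le Ckw^2\le C'\varepsilon^2$. On $\mathcal G$, both $|\mu|$ and $|\bar\mu|$ are at most $1/2$.

On issue $\ell$, let $V_\ell$ be $(\mu-\bar\mu)/\sigma$ rounded toward zero in case (b), and let $V_\ell=0$ in case (c). Define a second joint law $\mathbb P'$ of $(A,\gamma,\text{data})$ by making two changes on $\mathcal G$:

- the fresh signs have mean $\mu'=\bar\mu+\sigma V_\ell$;
- in (12), $U$ is replaced at each time by a new independent sum of $q$ uniform signs.

On $\mathcal G$, the data under $\mathbb P'$ are generated from $A$ and $V$, so (11) applies.

The change in one fresh sign costs Kullback–Leibler divergence at most $(\mu-\mu')^2/(1-\mu'^2)\le\frac43(\mu-\mu')^2$. For fixed $|b_0|\le1/32$, the change in one $U+W_t$ costs, on average over $U$, the mutual information $I(U;U+W_t)$. By the chain rule and independence of the summands of $U$, this is at most $qI(\chi;\chi+W_t)$, where $\chi$ is an independent uniform sign.

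To bound the latter, put $N=\lfloor n/4\rfloor+1$ and $\phi=(1+b_0)/2$. Let $\pi_i$ and $\pi_i^+$ be the binomial probabilities with parameter $\phi$ and $N-1$ and $N$ trials, respectively. Then
$$\pi_{i-1}-\pi_i=\pi_i^+\frac{i-N\phi}{N\phi(1-\phi)},\qquad\pi_i^+\le\pi_{i-1}+\pi_i.$$
Bounding the divergence by the chi-square divergence gives
$$I(\chi;\chi+W_t)\le\sum_i\frac{(\pi_{i-1}-\pi_i)^2}{\pi_{i-1}+\pi_i}\le\frac1{N\phi(1-\phi)}\le\frac Cn.$$

Since Network I is used only when $m\rho T\le n$, adding these costs and using data processing yields
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le Cm\sigma^{-2}\,\mathbb E(\mu-\mu')^2+Ck.\tag{14}$$
Data processing also gives, for every event $\mathcal E$,
$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal E))}.\tag{15}$$

*Step 6: case (c).* Let $\mathcal E$ be the intersection of $\mathcal G$ with success. As $V=0$, (10) and (11) give $\mathbb P'(\mathcal E)\le e^{-d/2}$. By (14), the divergence is at most $C'm\varepsilon^2/\sigma^2+Ck\le C'd/C_\eta+Cd/\log C_\eta$. For large $C_\eta$, (15) gives $\mathbb P(\mathcal E)\le\eta/2$. Adding $\mathbb P(\mathcal G^c)$ finishes this case.

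*Step 7: case (b).* Put $K=\varepsilon/\sigma$ and $\Phi=d+k\log K$, so that $m\log K\le(1-\eta)\Phi$. By case (a) with $\alpha/2$ in place of $\eta$, we may assume $m>(1-\alpha/2)k$. Then $m\ge(1+\alpha/2)q$.

Let $F$ be the set of parameters $\gamma'$ in the support of the prior such that:

1. their positions differ from the decoded ones in at most $\alpha q$ blocks;
2. the $q$ columns of $A$ at their positions have least singular value at least $c'\sqrt m$;
3. $\|A\gamma'-\hat b\|\le C_1\sigma\sqrt m$.

Two members of $F$ with the same positions and the same $\sum_jw_j$ differ only on the hidden bots. By conditions 2 and 3, they are within $C'\sigma$ of each other. Slice the cube $[w,2w]^q$ orthogonally to $\mathbf 1$ and apply (F4). For fixed positions, the admissible weights have prior mass at most
$$w^{-q}\cdot w\sqrt k\cdot C'^k(\sigma/\sqrt k)^{q-1}\le C'^kK^{-(q-1)}.$$
Together with (10), this bounds the prior mass of $F$ by $C'^ke^{-(1-3\alpha)\Phi}$.

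Let $\mathcal E=\mathcal G\cap\{\|V\|\le C'K\sqrt m\}\cap\{\gamma\in F\}$. Success implies condition 1 for $\gamma$. By (F3), (6), Markov's inequality for $\|V\|^2$ and the bound on $\mathbb P(\mathcal G^c)$, the success probability is at most $\mathbb P(\mathcal E)+\eta/2$.

Since $m+k\le2\Phi/\log K$, (F4) and (11) give, for large $K$,
$$\mathbb P'(\mathcal E)\le(C'K)^mC'^ke^{-(1-3\alpha)\Phi}\le e^{-\eta\Phi/2}.$$
Here $|\mu-\mu'|\le\sigma$, so (14) is at most $C(m+k)\le C\Phi/\log K$. Now (15) gives $\mathbb P(\mathcal E)\le C/(\eta\log K)\le\eta/2$. ∎

### Proof of Corollary 1

In (i), eventually $m_0(\varepsilon/\sigma)\le2d=e^{o(k)}$. Apply Theorem 3 and Theorem 4(a), (b), and let $\eta$ tend to zero.

In (ii), fix $\eta=1/4$. If $\varepsilon/\sigma\ge C_\eta$, the same theorems show that $m^*$ has the order of $m_0(\varepsilon/\sigma)$, which is the order claimed. Otherwise the claimed expression has order $d\sigma^2/\varepsilon^2$. The upper bound then follows from Theorem 2 with $u=d$, and the lower bound from Theorem 4(c). ∎
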